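# A Short Proof of Convergence for Inertial Dynamics with Viscous and Hessian-driven Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maulen-Soto, Fadili and Ochs proved that inertial dynamics with a non-vanishing viscous damping and a Hessian-driven damping have global solutions, and that their bounded trajectories converge to a critical point when the objective is definable. We give a shorter proof. In suitable coordinates the explicit system is a gradient flow preconditioned by a coercive matrix, and the implicit system is the same flow with the transposed matrix. Finite length follows by comparing the trajectory, in one line, with a bounded curve whose coordinates are monotone. The proof uses neither the Kurdyka-Łojasiewicz inequality nor the cluster points of the trajectory. It allows a wider range of the geometric damping and also applies to the associated algorithms.

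**Key words.** Non-convex optimization; inertial gradient systems; Hessian damping; o-minimal structures; talweg.

## 1 Introduction

### 1.1 Problem statement

We are interested in dynamical approaches to the possibly non-convex problem
$$\min_{x\in\mathbb R^d} f(x),\tag{P}$$
under the standing assumptions
$$f\in C^2(\mathbb R^d),\qquad \inf f>-\infty.\tag{$\mathrm H_0$}$$

The basic model is the gradient flow $\dot x+\nabla f(x)=0$. Its bounded trajectories need not converge [1], but they have finite length when $f$ is definable in an o-minimal structure [2]. Inertia may speed up the flow at the price of oscillations, and Hessian-driven damping is designed to attenuate them. This damping has an explicit form [3],
$$\ddot x(t)+\gamma(t)\dot x(t)+\beta\nabla^2f(x(t))\dot x(t)+\nabla f(x(t))=0,\tag{ISEHD}$$
and an implicit form [4],
$$\ddot x(t)+\gamma(t)\dot x(t)+\nabla f\big(x(t)+\beta\dot x(t)\big)=0.\tag{ISIHD}$$
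Both are posed for $t\ge0$ with $x(0)=x_0$ and $\dot x(0)=v_0$. The geometric damping $\beta$ is constant, and the viscous damping satisfies
$$0<c\le\gamma(t)\le C\qquad\text{for all }t\ge0.\tag{$\mathrm H_\gamma$}$$

The main theorem of Maulen-Soto, Fadili and Ochs [5, Theorem 3.1] concerns (ISEHD) with $\gamma\in C^1$ and $0<\beta<2c/C^2$. It states that solutions are global and that $\dot x$ and $\nabla f(x)$ are square integrable. Along a bounded trajectory both tend to zero and $f(x(t))$ converges. If $f$ is also definable, such a trajectory has finite length and converges to a critical point. The counterpart for (ISIHD) is [5, Theorem 4.1]. Our aim is to prove these results as directly as possible.

### 1.2 Contributions

- We prove all of [5, Theorem 3.1] (see Theorem 3.1). The proof consists of Lemmas 2.3 and 2.4 and the positivity of a $2\times2$ quadratic form. Besides the Cauchy-Lipschitz theorem, it quotes only two textbook facts on o-minimal structures: definable choice and the monotonicity theorem.
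- We observe that (ISIHD) is the transpose of (ISEHD). As a result, [5, Theorem 4.1] requires no new energy estimate (see Theorem 4.1).
- The hypotheses become weaker. It suffices that $\gamma$ be continuous and $0<\beta<4/C$. A rescaling extends the range to $\beta(\sqrt C-\sqrt c)^2<4$ (see Remarks 3.3 and 4.2).
- The same comparison proves convergence of the two algorithms of [5, Theorems 3.7 and 4.5]. We recover these theorems without their condition $\beta\ne1/c$ (see Theorems 3.4 and 4.3).

We do not revisit the other results of [5], which concern rates, trap avoidance in continuous time and backtracking.

### 1.3 Relation to prior work

**Continuous-time dynamics.** For constant $\gamma$, convergence of (ISEHD) was proved for analytic objectives in [3] and for tame ones in [6]. Sharp rates are given in [7]. The energies used below are those of [5], and the explicit one, with its weighted variants, goes back to [3, 6]. Hessian damping has been described through a preconditioning matrix before; see [8, Section 2.3]. We are not aware of an earlier use of the transposition between the two systems.

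**Proofs through the KŁ inequality.** The proof in [5] first analyzes the set of cluster points. It then invokes the Kurdyka-Łojasiewicz (KŁ) inequality [2] and its uniformization [9, Lemma 6], and differentiates a desingularized energy. A more economical known route goes through an angle condition [10, 11], as in [12, Theorem 3.2]. It applies the KŁ inequality at one cluster point and traps the trajectory nearby. Versions of the inequality on bounded sets [2, 13] make localization unnecessary, but still require the construction of a desingularizing function.

**Talwegs.** The geometric idea we use is not ours. A *talweg* is a curve of points where the gradient is smallest on each level set. Kurdyka's proof of his inequality [2] selects essentially such a curve and then builds the desingularizing function from it. D'Acunto and Kurdyka [14] bound the length of gradient trajectories by that of a talweg, and [15] characterizes the KŁ inequality through talwegs. We apply this comparison to the energy in phase space. Thus only the selection of the curve is kept from the proof of the KŁ inequality.

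**Inertial algorithms.** The discrete energy below is classical for momentum methods [16, 17, 18] and is used in [5] with another weight. The talweg comparison replaces the usual recursion based on a concave desingularizing function. For trap avoidance we rely on [19], as does [5].

**Overview.** Table 1 lists the ingredients of each argument. A dash marks a step outside the scope of that argument.

| Ingredient | Proof in [5] | Angle condition [12] | Here |
|---|---|---|---|
| Curve selection and monotonicity theorem | ✓ (through KŁ) | ✓ (through KŁ) | ✓ |
| KŁ inequality and desingularizing function | ✓ | ✓ | ✗ |
| Localization near cluster points | ✓ | ✓ | ✗ |
| Uniform continuity of $\dot x$ and $\nabla f(x)$ | ✓ | – | ✗ |
| Separate Lyapunov analysis of (ISIHD) | ✓ | – | ✗ |

*Table 1: Ingredients used (✓) and not used (✗) for definable objectives.*

### 1.4 Organization of the paper

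Section 2 states the quoted results and proves two lemmas. Sections 3 and 4 treat the explicit and the implicit system, each in continuous and then in discrete time. Section 5 concludes.

## 2 Notation and preliminaries

We write $\mathbb R_+=[0,+\infty[$, and $\|\cdot\|$ stands for the Euclidean norm and the associated operator norm. The level set $\{u:E(u)=s\}$ is denoted $[E=s]$. A *strict saddle* of $f$ is a critical point at which $\nabla^2f$ has a negative eigenvalue.

**Definition 2.1 (Definability).** An o-minimal structure is a sequence of Boolean algebras $\mathcal S_n$ of subsets of $\mathbb R^n$ that contains the semi-algebraic sets, is stable under products and projections, and is such that each set in $\mathcal S_1$ is a finite union of points and intervals. We fix one. Its sets are called *definable*, and a map is definable if its graph is.

A set described by a first-order formula involving definable sets is definable. In particular, the gradient of a differentiable definable function is definable. We quote two standard facts.

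**Lemma 2.2** ([20, 4.5 and 4.1]). *Let $I$ be an open interval.*

(a) *(Definable choice.) Let $S\subset I\times\mathbb R^n$ be definable, with a nonempty fiber over each $s\in I$. Then $S$ contains the graph of a definable map $I\to\mathbb R^n$.*

(b) *(Monotonicity.) Given a definable function $I\to\mathbb R$, one can remove finitely many points from $I$ so that the function is $C^1$ and monotone on each remaining interval.*

**Lemma 2.3 (Talweg).** *Let $E\in C^1(\mathbb R^n)$ be definable, let $B$ be a closed ball, and let $\ell<\ell'$ satisfy $]\ell,\ell'[\,\subset E(B)$. Then there exist $\eta>0$ and a $C^1$ curve $\theta:\,]\ell,\ell+\eta[\,\to B$ of finite length such that*
$$E(\theta(s))=s\qquad\text{and}\qquad\|\nabla E(\theta(s))\|=\min_{B\cap[E=s]}\|\nabla E\|.\tag{2.1}$$

**Proof.** For $s\in\,]\ell,\ell'[$ the minimum is attained, by compactness. Being a minimizer is a first-order condition, so Lemma 2.2(a) gives a definable map $\theta$ into $B$ satisfying (2.1). By Lemma 2.2(b), all its coordinates are $C^1$ and monotone on some interval $]\ell,\ell+\eta[$. On that interval, $\int\|\theta'\|\le\sum_i\int|\theta_i'|\le n\operatorname{diam}B$. ∎

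The next lemma contains all the analysis needed in continuous time. The matrix in it need not be symmetric.

**Lemma 2.4.** *Let $E\in C^2(\mathbb R^n)$ be bounded from below. Let $M:\mathbb R_+\to\mathbb R^{n\times n}$ be continuous, and assume that for some $a,b>0$,*
$$\langle M(t)\xi,\xi\rangle\ge a\|\xi\|^2\quad\text{and}\quad\|M(t)\|\le b\qquad\text{for all }t\ge0,\ \xi\in\mathbb R^n.\tag{2.2}$$
*Consider $\dot z=-M(t)\nabla E(z)$ with $z(0)$ given, and set $V(t)=E(z(t))$ and $G(t)=\nabla E(z(t))$. Then:*

(i) *There is a unique solution on $\mathbb R_+$.*

(ii) *$V$ is non-increasing with a finite limit $\ell$, and $G\in L^2(\mathbb R_+;\mathbb R^n)$.*

(iii) *If $z$ is bounded, then $G(t)\to0$ as $t\to+\infty$.*

(iv) *If $z$ is bounded and $E$ is definable, then $G\in L^1(\mathbb R_+;\mathbb R^n)$.*

**Proof.** (i)–(ii) The Cauchy-Lipschitz theorem gives a unique maximal solution on some interval $[0,T_{\max}[$. By (2.2),
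$$\dot V\le-a\|G\|^2\qquad\text{and}\qquad\|\dot z\|\le b\|G\|.\tag{2.3}$$
Hence $\int_0^{T_{\max}}\|G\|^2\le K:=(V(0)-\inf E)/a$. The Cauchy-Schwarz inequality then gives $\|z(t)-z(0)\|\le b\sqrt{Kt}$. This excludes blow-up in finite time, so $T_{\max}=+\infty$ and both claims follow.

(iii) Let $L$ bound $\|\nabla^2E\|$ along the trajectory. Then $\|\dot G\|\le Lb\|G\|$, so $\big|\frac{d}{dt}\|G\|^2\big|\le2Lb\|G\|^2$. The right-hand side is integrable, so $\|G\|^2$ has a limit. This limit is zero by (ii).

(iv) If $V$ reaches $\ell$, then $G$ vanishes from that time on by (2.3), and we are done. Otherwise, let $B$ be a closed ball containing the trajectory. Since $]\ell,V(0)[\,\subset E(B)$, Lemma 2.3 provides $\eta$ and $\theta$. Choose $T$ with $V(T)<\ell+\eta$, and set $w(t)=\theta(V(t))$ for $t\ge T$.

By (2.1), we have $E(w)=V$ and $\|\nabla E(w)\|\le\|G\|$. Therefore
$$a\|G\|^2\le-\dot V=-\langle\nabla E(w),\dot w\rangle\le\|G\|\,\|\dot w\|,\tag{2.4}$$
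that is, $a\|G\|\le\|\dot w\|$. As $V$ is monotone, $\int_T^{+\infty}\|\dot w\|$ is at most the length of $\theta$, which is finite. ∎

The last result serves only for trap avoidance by the algorithms.

**Lemma 2.5** ([19, Theorem 2]). *Let $g:\mathbb R^n\to\mathbb R^n$ be $C^1$, with a Jacobian $J_g$ that is invertible everywhere. Call a fixed point unstable if $J_g$ has there an eigenvalue of modulus greater than $1$. Then the points whose iterates converge to an unstable fixed point form a Lebesgue null set.*

## 3 Inertial System with Explicit Hessian Damping

### 3.1 Continuous-time dynamics

By a solution we mean a $C^2$ curve satisfying the equation. With $p=\dot x+\beta\nabla f(x)$, (ISEHD) reads $\dot p=-\gamma\dot x-\nabla f(x)$. Thus $z=(x,p)$ solves
$$\dot z=-M(t)\nabla E(z),\tag{3.1}$$
where
$$E(x,p)=f(x)+\tfrac12\|p\|^2,\qquad M(t)=\begin{pmatrix}\beta I_d&-I_d\\(1-\beta\gamma(t))I_d&\gamma(t)I_d\end{pmatrix}.\tag{3.2}$$
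Conversely, if $z$ is a $C^1$ solution of (3.1), then $\dot x=p-\beta\nabla f(x)$ is $C^1$ and $x$ solves (ISEHD).

In [5], solutions are defined through another first-order system, with unknowns $(x,y)$. Its first equation says that $y=(1-\beta\gamma)x-\beta p$, and its second is then (ISEHD) multiplied by $-\beta$. The two notions therefore agree when $\gamma\in C^1$.

#### 3.1.1 Global convergence of the trajectory

Since $2c/C^2<4/C$, the following statement contains [5, Theorem 3.1].

**Theorem 3.1.** *Let $f$ satisfy $(\mathrm H_0)$, let $\gamma$ be continuous and satisfy $(\mathrm H_\gamma)$, and let $0<\beta<4/C$. For all $x_0,v_0\in\mathbb R^d$:*

(i) *(ISEHD) has a unique solution $x$ on $\mathbb R_+$.*

(ii) *Both $\dot x$ and $\nabla f\circ x$ belong to $L^2(\mathbb R_+;\mathbb R^d)$.*

(iii) *If $x$ is bounded, then $\dot x(t)\to0$, $\nabla f(x(t))\to0$, and $f(x(t))$ converges as $t\to+\infty$.*

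(iv) *If $x$ is bounded and $f$ is definable, then $\dot x\in L^1(\mathbb R_+;\mathbb R^d)$ and $x(t)$ converges to a critical point of $f$.*

**Proof.** The matrix $M$ is continuous and bounded. For $\xi=(\xi_1,\xi_2)$, the inequality $2\sqrt{\beta\gamma}\,\|\xi_1\|\|\xi_2\|\le\beta\|\xi_1\|^2+\gamma\|\xi_2\|^2$ gives
$$\langle M\xi,\xi\rangle=\beta\|\xi_1\|^2+\gamma\|\xi_2\|^2-\beta\gamma\langle\xi_1,\xi_2\rangle\ge\Big(1-\frac{\sqrt{\beta\gamma}}2\Big)\big(\beta\|\xi_1\|^2+\gamma\|\xi_2\|^2\big).\tag{3.3}$$
So (2.2) holds with $a=(1-\sqrt{\beta C}/2)\min(\beta,c)>0$, and Lemma 2.4 applies to (3.1). Here $G=(\nabla f(x),p)$ and $\|\dot x\|\le\|\dot z\|\le b\|G\|$.

(i)–(ii) These follow from Lemma 2.4(i)–(ii).

(iii) Since $\frac12\|p\|^2\le V(0)-\inf f$, the curve $z$ is bounded whenever $x$ is. By Lemma 2.4(iii), $\dot x$, $\nabla f(x)$ and $p$ tend to zero. Hence $f(x)=V-\frac12\|p\|^2\to\ell$.

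(iv) The function $E$ is definable, so $\dot x\in L^1$ by Lemma 2.4(iv). Thus $x(t)$ has a limit, which is critical by (iii). ∎

**Remark 3.2.** In (iii), boundedness of $x$ serves only to bound the Hessian along the trajectory. It is therefore unnecessary there when $\nabla f$ is globally Lipschitz continuous.

**Remark 3.3.** Theorem 3.1 holds for every $\beta>0$ such that $\beta(\sqrt C-\sqrt c)^2<4$. To see this, set $\sigma=(1+\beta\sqrt{cC})^{1/2}$ and take $p=(\dot x+\beta\nabla f(x))/\sigma$. Then (3.1) holds with
$$M_\sigma=\begin{pmatrix}\beta I_d&-\sigma I_d\\ \sigma^{-1}(1-\beta\gamma)I_d&\gamma I_d\end{pmatrix},$$
and the cross term in (3.3) becomes $-\sigma^{-1}\beta(\gamma+\sqrt{cC})\langle\xi_1,\xi_2\rangle$. For $\gamma\in[c,C]$ we have $\gamma+\sqrt{cC}\le\sqrt\gamma\,(\sqrt c+\sqrt C)$. The lower bound in (3.3) therefore holds with the factor $1-\sqrt\beta(\sqrt c+\sqrt C)/(2\sigma)$, which is positive exactly when $\beta(\sqrt C-\sqrt c)^2<4$. The rest of the proof is unchanged.

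### 3.2 Algorithmic scheme

Fix a step $h>0$ and $x_0,x_1\in\mathbb R^d$, and write $v_k=x_k-x_{k-1}$. For $k\ge1$, the discretization of (ISEHD) studied in [5] is
$$(1+\gamma_kh)v_{k+1}=v_k-\beta h\big(\nabla f(x_k)-\nabla f(x_{k-1})\big)-h^2\nabla f(x_k).\tag{ISEHD-Disc}$$

#### 3.2.1 Global convergence and trap avoidance

The next statement contains [5, Theorem 3.7].

**Theorem 3.4.** *Let $f$ satisfy $(\mathrm H_0)$ and have an $L$-Lipschitz gradient. Let $0<c\le\gamma_k\le C$, $\beta\ge0$ and $\beta+h/2<c/L$. The iterates of (ISEHD-Disc) satisfy:*

(i) *The sequences $(\|v_k\|)$ and $(\|\nabla f(x_k)\|)$ are square summable, and so tend to zero.*

(ii) *If $(x_k)$ is bounded and $f$ is definable, then $\sum_k\|v_k\|<+\infty$ and $x_k$ converges to a critical point of $f$.*

(iii) *If $\gamma_k\equiv c$ and $\beta hL<1$, the pairs $(x_0,x_1)$ for which $x_k$ converges to a strict saddle form a null set. Outside this set, the limit in (ii) is a local minimum whenever every critical point of $f$ is a local minimum or a strict saddle.*

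**Proof.** Set $\mu=1+\beta hL$ and $\nu=1+ch-Lh^2/2$. The step condition says that $a:=(\nu-\mu)/2>0$. For (i) and (ii), we use the scheme only through its consequence
$$\|(1+\gamma_kh)v_{k+1}+h^2\nabla f(x_k)\|\le\mu\|v_k\|.\tag{3.4}$$

(i) The descent lemma and (3.4) give
$$h^2\big(f(x_{k+1})-f(x_k)\big)\le\langle h^2\nabla f(x_k),v_{k+1}\rangle+\tfrac{Lh^2}2\|v_{k+1}\|^2\le\mu\|v_k\|\|v_{k+1}\|-\nu\|v_{k+1}\|^2.$$
Define
$$E_h(x,v)=h^2f(x)+\tfrac\nu2\|v\|^2,\quad z_k=(x_k,v_k),\quad V_k=E_h(z_k),\quad r_k=\big(\|v_k\|^2+\|v_{k+1}\|^2\big)^{1/2}.$$
The previous inequality becomes
$$V_k-V_{k+1}\ge\tfrac\nu2r_k^2-\mu\|v_k\|\|v_{k+1}\|\ge ar_k^2.\tag{3.5}$$
Since $E_h$ is bounded from below, $V_k$ decreases to a finite limit $\ell$ and $\sum_kr_k^2<+\infty$. Moreover, $h^2\|\nabla f(x_k)\|\le(1+Ch+\mu)r_k$ by (3.4). This proves (i).

(ii) We have $\|\nabla E_h(z_k)\|\le(1+Ch+\mu+\nu)r_k$ and $\|z_{k+1}-z_k\|\le2r_k$. As $\nabla E_h$ is Lipschitz continuous, there is a constant $b$, independent of $k$, such that $\|\nabla E_h\|\le br_k$ on the segment $[z_k,z_{k+1}]$.

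If $V_k$ reaches $\ell$, then $r_k$ is eventually zero by (3.5). Otherwise, let $B$ be a closed ball containing all the $z_k$. The interval $E_h(B)$ contains $]\ell,V_1[$, so Lemma 2.3 provides $\eta$ and $\theta$ for $E_h$. Take $k$ large enough that $V_k<\ell+\eta$. For each $s\in[V_{k+1},V_k]$, the segment $[z_k,z_{k+1}]\subset B$ meets $[E_h=s]$, so $\|\nabla E_h(\theta(s))\|\le br_k$. In place of (2.4) we obtain
$$ar_k^2\le V_k-V_{k+1}=\int_{V_{k+1}}^{V_k}\langle\nabla E_h(\theta(s)),\theta'(s)\rangle\,ds\le br_k\int_{V_{k+1}}^{V_k}\|\theta'(s)\|\,ds.$$
Hence $r_k\le\frac ba\int_{V_{k+1}}^{V_k}\|\theta'\|$, and these integrals have a finite sum. In both cases $\sum_kr_k<+\infty$. So $x_k$ has a limit, which is critical by (i).

(iii) The map $g:(x_k,x_{k-1})\mapsto(x_{k+1},x_k)$ is $C^1$, and its Jacobian has the form
$$J_g=\begin{pmatrix}*&-\frac1{1+ch}\big(I_d-\beta h\nabla^2f(x_{k-1})\big)\\ I_d&0\end{pmatrix}.\tag{3.6}$$
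It is invertible because $\beta hL<1$. Let $\bar x$ be a strict saddle, and let $e$ be an eigenvector of $\nabla^2f(\bar x)$ with eigenvalue $\lambda<0$. Linearizing the scheme at the fixed point $(\bar x,\bar x)$ shows that $(\rho e,e)$ is an eigenvector of $J_g(\bar x,\bar x)$, with eigenvalue $\rho$, whenever
$$(1+ch)\rho(\rho-1)-(1-\beta h\lambda)(\rho-1)+h^2\lambda\rho=0.$$
The left-hand side equals $h^2\lambda<0$ at $\rho=1$ and tends to $+\infty$ with $\rho$. It thus has a root $\rho>1$, and Lemma 2.5 applies. ∎

## 4 Inertial System with Implicit Hessian Damping

### 4.1 Continuous-time dynamics

For a solution of (ISIHD), set $y=x+\beta\dot x$ and $q=-\dot x$. Then
$$\dot y=-\beta\nabla f(y)-(1-\beta\gamma)q,\qquad\dot q=\nabla f(y)-\gamma q.$$
With the same $E$ and $M$ as in (3.2), this says that $z=(y,q)$ solves
$$\dot z=-M(t)^{\top}\nabla E(z).\tag{4.1}$$
Conversely, if $z$ is a $C^1$ solution of (4.1), then $x=y+\beta q$ satisfies $\dot x=-q$. So $x$ is $C^2$, $y=x+\beta\dot x$, and the equation for $\dot q$ is (ISIHD). The first-order system used in [5] is (4.1) written in the unknowns $(x,y)$.

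#### 4.1.1 Global convergence of the trajectory

The following statement contains [5, Theorem 4.1].

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, for all $x_0,v_0\in\mathbb R^d$:*

(i) *(ISIHD) has a unique solution $x$ on $\mathbb R_+$.*

(ii) *Both $\dot x$ and $\nabla f\circ(x+\beta\dot x)$ belong to $L^2(\mathbb R_+;\mathbb R^d)$.*

(iii) *If $x$ is bounded, then $\nabla f\circ x\in L^2(\mathbb R_+;\mathbb R^d)$. Moreover, $\dot x(t)\to0$, $\nabla f(x(t))\to0$, and $f(x(t))$ converges as $t\to+\infty$.*

(iv) *If $x$ is bounded and $f$ is definable, then $\dot x\in L^1(\mathbb R_+;\mathbb R^d)$ and $x(t)$ converges to a critical point of $f$.*

**Proof.** Condition (2.2) is invariant under transposition. Hence Lemma 2.4 applies to (4.1), with $G=(\nabla f(y),-\dot x)$.

(i)–(ii) These follow from Lemma 2.4(i)–(ii).

(iii) Since $\frac12\|q\|^2\le V(0)-\inf f$, both $q$ and $y=x-\beta q$ are bounded. So $G\to0$ by Lemma 2.4(iii). Let $L$ be a Lipschitz constant for $f$ and $\nabla f$ on a ball containing the curves $x$ and $y$. As $\|x-y\|\le\beta\|G\|$, we get
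$$\|\nabla f(x)\|\le(1+\beta L)\|G\|,\qquad|f(x)-V|\le\beta L\|G\|+\tfrac12\|G\|^2.$$
The claims follow, because $G\in L^2$, $G\to0$ and $V\to\ell$.

(iv) Lemma 2.4(iv) gives $\dot x\in L^1$. Thus $x(t)$ has a limit, which is critical by (iii). ∎

**Remark 4.2.** The choice $q=-\sigma\dot x$ leads to (4.1) with the matrix $M_\sigma^\top$ from Remark 3.3. Theorem 4.1 therefore also holds when $\beta(\sqrt C-\sqrt c)^2<4$. For constant $\gamma$, this allows every $\beta>0$.

### 4.2 Algorithmic scheme

In the notation of Section 3.2, the discretization of (ISIHD) studied in [5] is
$$(1+\gamma_kh)v_{k+1}=v_k-h^2\nabla f\big(x_k+\tfrac\beta hv_k\big).\tag{ISIHD-Disc}$$

#### 4.2.1 Global convergence and trap avoidance

Our last statement contains [5, Theorem 4.5].

**Theorem 4.3.** *Theorem 3.4 holds with (ISIHD-Disc) in place of (ISEHD-Disc).*

**Proof.** (i)–(ii) We have $h^2\|\nabla f(x_k+\frac\beta hv_k)-\nabla f(x_k)\|\le\beta hL\|v_k\|$. So the iterates satisfy (3.4), which is all that was used for these two claims.

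(iii) The Jacobian has the form (3.6), with the Hessian evaluated at $x_k+\frac\beta hv_k$, and is therefore invertible. The two schemes have the same linearization at a critical point, so each strict saddle again gives an unstable fixed point. Lemma 2.5 concludes. ∎

## 5 Conclusion and Perspectives

The convergence theorems of [5] for the two dynamics come down to two facts:

- Both systems are gradient flows of the same energy, preconditioned by a coercive matrix or by its transpose.
- For a definable energy, the tail of a bounded trajectory is at most $b/a$ times as long as a bounded curve with monotone coordinates.

We leave two questions open:

- Is the condition $\beta(\sqrt C-\sqrt c)^2<4$ sharp when $\gamma$ may vary arbitrarily in $[c,C]$?
- Does an equally short comparison exist for the non-smooth dynamics of [6]?
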